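\documentclass[12pt]{amsart}
\usepackage{geometry,enumitem,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Free End Times, Two Running Costs and Curvature]{Free End Time Transport with Two Running Costs and Sectional Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In optimal transport with free end times, a running cost that increases in time leads to stopping on a barrier. We ask what follows when one stopping distribution is optimal for two such costs. The answer is governed by sectional curvature. For a source density of full support and an arbitrary target, on a manifold with vanishing first Betti number and curvature bounded below, we find the sharp class of further costs for which it must be optimal. In particular, on a closed manifold of dimension at least two, optimality for two powers of the distance always implies optimality for its square if and only if the sectional curvature is non-negative and the first Betti number vanishes. In $\R^n$, $n\ge2$, a bounded set with more than one point is the set of exponents $p\geq1$ for which some plan is optimal if and only if it is closed and contains $[1,2]$.
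\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Ghoussoub, Kim and Palmer \cite{GKP} studied a transport problem in which each particle is steered by a control and also chooses when to stop. Going from $x$ to $y$ costs
\[
c(x,y)=\inf_{\tau,A(\cdot)}\Big\{\int_0^\tau K\big(t,\gamma(t),A(t)\big)dt;\ \dot\gamma=f(\gamma,A),\ \gamma(0)=x,\ \gamma(\tau)=y\Big\}.
\]
A transport from $\mu$ to $\nu$ then has a \emph{stopping distribution} $\tilde\rho$, the joint law of the end time and the end point. When $K$ increases in time, they show under suitable assumptions that the optimal $\tilde\rho$ lies on a barrier $t=s(y)$; see \cite{DGKP,DGP} for extensions. Their model case is motion at unit speed with running cost $K=g'(t)$. On a Riemannian manifold $(M,d)$, this gives $c(x,y)=g(d(x,y))$. A plan $\pi\in\Pi(\mu,\nu)$ has stopping distribution $\tilde\rho=(d(x,y),y)_\#\pi$ and total cost $\int g(t)\tilde\rho(dt,dy)$.

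The model was motivated by Skorokhod embeddings, where Root's barrier \cite{Root} is optimal for all convex $g$ at once \cite{Rost,BCH}. The same happens on the line: in the convex example of \cite[Section 6]{GKP}, the barrier $s(y)=(1+|y|)/2$ does not involve $g$. In higher dimensions the barrier usually moves with $g$. This suggests the following question.
\begin{quote}
\emph{If a stopping distribution is optimal for two convex time penalties $g_1$ and $g_2$, for which other penalties must it be optimal?}
\end{quote}
The total cost depends only on $\tilde\rho$, so this is a question about plans that are optimal for both $g_1(d)$ and $g_2(d)$. The main example is $g_1=t^p$ and $g_2=t^q$ with $1\le p<q$.

We answer it when $\mu$ is absolutely continuous with support $M$, and we assume nothing about $\nu$. Suppose $H^1(M;\R)=0$. We first show in Theorem~\ref{thm:monge} that such a plan minimizes the expected end time, that is, it solves Monge's problem. What else it minimizes depends on curvature. Set
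\begin{equation}\label{eqn:ell}
\ell_0(t)=\frac{t^2}{2},\qquad \ell_k(t)=\frac1{k^2}\log\cosh(kt)\quad\hbox{for }k>0.
\end{equation}
Our main result, Theorem~\ref{thm:main}, states that if the sectional curvature is at least $-k^2$, then the plan is optimal for every penalty in the class
\begin{equation}\label{eqn:class}
\G_k=\big\{g;\ g'\ge0\hbox{ is non-decreasing and }g'/\ell_k'\hbox{ is non-increasing}\big\}.
\end{equation}
For instance, a plan in $\R^n$ that is optimal for the exponents $3$ and $4$ is optimal for all exponents in $[1,2]$, and so it is given by Brenier's map.

Both the class and the curvature bound are sharp (Theorem~\ref{thm:sharp}). On the model space of curvature $-k^2$, optimality can fail for any given $g\notin\G_k$. On any manifold with a single plane of curvature less than $-k^2$, it can fail for $\ell_k$. For closed manifolds of dimension at least two we obtain in Theorem~\ref{thm:char} the equivalence
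\[
\begin{array}{c}\hbox{every plan optimal for two exponents}\\ \hbox{is optimal for the exponent }2\end{array}
\iff \sec\ge0\ \hbox{ and }\ H^1(M;\R)=0.
\]

In $\R^n$ one might expect the exponents for which a plan is optimal to form an interval. They need not. Theorem~\ref{thm:exponents} shows that, for $n\ge2$, the bounded sets of exponents that occur are exactly
\[
\hbox{the empty set,\quad the singletons,\quad and the compact sets containing }[1,2].
\]
So the plan above may be optimal for no exponent outside $[1,2]\cup\{3,4\}$.

The proof of the main theorem rests on two observations:
\begin{itemize}
\item The two dual potentials form a Lipschitz map of rank at most one into the plane. This produces a candidate potential for every penalty, with no regularity of the plan.
\item The end time is locally a function of Monge's potential, but this function can split into several branches. Toponogov's theorem controls the gain from exchanging mass between two branches.
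\end{itemize}

Earlier work provides examples and perturbative results. Monotone maps on the line and radial maps between radial measures are the classical examples of optimal maps that do not depend on the cost; see \cite{CRT,PR}. Shu \cite{Shu} isolated a class of regular potentials in $\R^n$ whose Brenier maps are optimal for all convex penalties. In inverse optimal transport one looks for conditions under which the observations determine the cost \cite{GGM}. The closest result in that direction is due to Peyr\'e, Poon and Tron \cite[Theorem 2.4 and Corollary 2.6]{PPT}. For a smooth non-degenerate optimal diffeomorphism, they show that a small perturbation of the cost preserves the map exactly when its $x$-derivative along the map is a gradient field. Proposition~\ref{prop:potentials} gives this gradient condition, without smoothness, for all penalties. Our examples show that the condition is not sufficient for optimality in general.

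We also use the transport rays of Monge's problem \cite{CFM,FM}, and an idea from the factorization of rank one Lipschitz maps through trees \cite{WY,EH}. We do not treat concave penalties or non-Riemannian dynamics, and we do not classify unbounded sets of exponents.

\section{Dual potentials for all time penalties}\label{sec:potentials}

A \emph{penalty} is a convex non-decreasing function $g\in C^1([0,\infty))$ with $g(0)=0$. A plan $\pi$ is \emph{optimal for $g$} if its support $\Gamma$ is cyclically monotone for the cost $g(d)$. When the optimal cost is finite, this is the usual notion \cite[Theorem 5.10]{V}. By the Rockafellar--R\"uschendorf construction, it is equivalent to the existence of a real function $\phi$ on the first projection of $\Gamma$ such that
\begin{equation}\label{eqn:potential}
\phi(x')+g\big(d(x',y)\big)\ge\phi(x)+g\big(d(x,y)\big)\quad\hbox{for all }(x,y)\in\Gamma\hbox{ and all }x'.
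\end{equation}
The following hypotheses are in force through Section~\ref{sec:curvature}.
\begin{enumerate}[label=\textbf{H\arabic*}]\setcounter{enumi}{-1}
\item\label{H0} $M$ is a complete connected Riemannian manifold without boundary, or a closed convex subset of $\R^n$ with non-empty interior. The probability measure $\mu$ is absolutely continuous and has support $M$.
\item\label{H1} $H^1(M;\R)=0$.
\item\label{H2} $\pi$ is a probability measure on $M\times M$ with first marginal $\mu$, and is optimal for two penalties $g_1,g_2$. On $(0,\infty)$, $g_1'$ is positive and $\kappa=g_2'/g_1'$ is strictly increasing. Moreover $g_2'(0)=0$ and $g_2'$ is unbounded.
\end{enumerate}
Note that $g_2'=\kappa g_1'$ is strictly increasing. The pair $t^p,t^q$ satisfies these conditions whenever $1\le p<q$.

A \emph{segment} is a minimizing geodesic of unit speed. We write $M^\circ$ for the interior of $M$, which is all of $M$ in the Riemannian case. A segment with one end in $M^\circ$ lies in $M^\circ$, except possibly for its other end. The displacements used by the plan at $x$ form the set
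\[
\V(x)=\big\{v\in T_xM;\ (x,\exp_xv)\in\Gamma,\ d(x,\exp_xv)=|v|\big\}.
\]
For $v\in\V(x)$ we always write $\tau=|v|$ for the end time, $y=\exp_xv$ for the end point, and $e=v/|v|$ for the control, with $e=0$ if $v=0$. If $v\neq0$, and $\gamma$ is a curve that is differentiable at $t$ with $\gamma(t)=x$, the first variation formula gives
\begin{equation}\label{eqn:first}
d\big(\gamma(t+h),y\big)\le\tau-h\ip{e}{\dot\gamma(t)}+o(h).
\end{equation}
Along a compact geodesic, the error is uniform as long as $\tau$ stays away from $0$.

We begin with some standard consequences of cyclical monotonicity; compare \cite{GM}.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item Each $\V(x)$ is non-empty, and the union of these sets over a compact subset of $M$ is compact in $TM$.
\item The set $\Gamma_0$ of pairs $(x,y)\in\Gamma$ such that $x\in M^\circ$ and $\V(x)$ is a singleton is dense in $\Gamma$.
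\item If $(x,y),(x',y')\in\Gamma$ and $x,x',y',y$ lie in this order on a segment, then $x=x'$ or $y=y'$.
\item Let $\gamma$ be a segment, let $t_j\downarrow0$, and let $v_j\in\V(\gamma(t_j))$ converge to $\bar v=\bar\tau\bar e$. Then $\bar v$ maximizes $g_2'(\tau)\ip{e}{\dot\gamma(0)}$ over $\V(\gamma(0))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $c=g_2(d)$.

(1) Suppose $(x_j,y_j)\in\Gamma$, with $x_j$ bounded and $\tau_j\to\infty$. Let $z_j$ be at distance $1$ from $x_j$ on a segment to $y_j$. We may assume $z_j\to z$. The projection of $\Gamma$ is dense, so there is $(x',y')\in\Gamma$ with $d(x',z)<1/4$. For large $j$,
\[
g_2(\tau_j)-g_2(\tau_j-\tfrac12)\le c(x_j,y_j)-c(x',y_j)\le c(x_j,y').
\]
This is impossible because $g_2'$ is unbounded. Since $\Gamma$ is closed, (1) follows.

(2) By (1), the functions $\phi_1,\phi_2$ given by \eqref{eqn:potential} for $g_1,g_2$ are defined on $M$ and locally Lipschitz. At a point of $M^\circ$ where $\phi_2$ is differentiable, \eqref{eqn:potential} and \eqref{eqn:first} give $\nabla\phi_2=g_2'(\tau)e$ for each $v\in\V(x)$. This includes $v=0$, since $g_2'(0)=0$. The identity determines $v$, so $\pi(\Gamma_0)=1$.

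(3) Otherwise, exchanging the end points lowers the cost, by strict convexity of $g_2$.

(4) Let $x=\gamma(0)$, $x_j=\gamma(t_j)$ and $v\in\V(x)$. Then
\[
c(x,y)-c(x_j,y)\le c(x,y_j)-c(x_j,y_j).
\]
Divide by $t_j$, and apply \eqref{eqn:first} at $x$ on the left and at $x_j$ on the right. If $v$ or $\bar v$ is zero, the corresponding side is $o(t_j)$.
\end{proof}

The next lemma is a form of the fact that Lipschitz maps of rank one factor through trees \cite{WY,EH}. We include a direct proof.

\begin{lemma}\label{lem:loop}
Let $f:M\to\R^2$ be locally Lipschitz, with $\operatorname{rank}df\le1$ almost everywhere. Let $\gamma$ be a closed Lipschitz curve in $M$, and $\sigma=f\circ\gamma$. Then $\int\alpha(\sigma)\cdot\dot\sigma\,dt=0$ for every Borel field $\alpha:\R^2\to\R^2$ for which the integrand is integrable.
\end{lemma}

\begin{proof}
First let $\alpha$ be smooth, and view it as a one-form. The integral is then continuous under uniform convergence of curves with bounded Lipschitz constants.

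Work in a convex chart, let $\triangle$ be a triangle in its interior, and mollify $f$. By Fubini's theorem, for almost every small translate of $\triangle$, the differentials $df_\epsilon$ converge boundedly and almost everywhere on $\triangle$ to maps of rank at most one. Hence
\[
\int_{\partial\triangle}f_\epsilon^*\alpha=\int_\triangle f_\epsilon^*d\alpha\to0.
\]
By continuity, the integral vanishes on all such triangles, hence on closed polygons, hence on all closed Lipschitz curves in the chart. It therefore defines a homomorphism $\pi_1(M)\to\R$, which is zero by \ref{H1}.

Thus the vector measure $\sigma_\#(\dot\sigma\,dt)$ is zero. This proves the claim for bounded Borel $\alpha$, and the general case follows by truncation.
\end{proof}

\begin{proposition}\label{prop:potentials}
For every penalty $g$ there is a locally Lipschitz function $\phi_g$ on $M$ with the following property. Along each Lipschitz curve $\gamma$, for almost every $t$,
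\begin{equation}\label{eqn:derivative}
(\phi_g\circ\gamma)'(t)=g'(\tau)\ip{e}{\dot\gamma(t)}\quad\hbox{for all }v\in\V(\gamma(t)).
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eqn:potential} and \eqref{eqn:first}, formula \eqref{eqn:derivative} holds for $(\phi_2,g_2)$, and it holds for $(\phi_1,g_1)$ when $v\neq0$. Likewise, at almost every point of $M$, either $\nabla\phi_2=0$ or both gradients are multiples of $e$. So Lemma~\ref{lem:loop} applies to $f=(\phi_1,\phi_2)$.

Let $\sigma=f\circ\gamma$. The approximate tangent lines of the image of $\sigma$ give a Borel field of lines $\Lambda$, with $\dot\sigma(t)\in\Lambda(\sigma(t))$ for almost every $t$; see \cite[Sections 2.10--2.11]{AFP}. Define
\[
\alpha(z)=\Big(0,\frac{g'(r)}{g_2'(r)}\Big)\quad\hbox{if $\Lambda(z)$ has slope $\kappa(r)$ for some }r>0,
\]
and $\alpha(z)=0$ otherwise. For almost every $t$ and all $v\in\V(\gamma(t))$ we then have
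\[
\alpha(\sigma)\cdot\dot\sigma=g'(\tau)\ip{e}{\dot\gamma}.
\]
Indeed, if $\ip{e}{\dot\gamma}=0$, then $\dot\sigma_2=0$ and both sides vanish. Otherwise $\dot\sigma=\ip{e}{\dot\gamma}(g_1'(\tau),g_2'(\tau))$ is non-zero and has slope $\kappa(\tau)$.

So the right side of \eqref{eqn:derivative} is bounded, measurable and almost everywhere independent of $v$. Its integral over a closed curve is zero. We define $\phi_g$ by integrating it from a base point.
\end{proof}

\section{The expected end time and transport rays}\label{sec:rays}

Let $u$ be the function $\phi_g$ for $g(t)=t$. It is $1$-Lipschitz, and \eqref{eqn:derivative} becomes
\begin{equation}\label{eqn:du}
(\phi_g\circ\gamma)'=g'(\tau)\,(u\circ\gamma)'.
\end{equation}
A \emph{ray} is a non-trivial segment along which $u$ increases at unit rate. If one ray ends where another begins, their union is a ray. By \eqref{eqn:derivative}, at almost every point of a ray, each $v\in\V$ is a positive multiple of the tangent vector.

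\begin{theorem}\label{thm:monge}
Assume {\normalfont\ref{H0}--\ref{H2}}. Then $u(y)-u(x)=d(x,y)$ for all $(x,y)\in\Gamma$. In particular, $\pi$ is optimal for $g(t)=t$.
\end{theorem}

\begin{proof}
Let $Z$ be the closed set $\{x;\ 0\in\V(x)\}$. We first show that a ray starts at each point outside $Z$. For $a\notin Z$, choose $v\in\V(a)$ of maximal length. By Lemma~\ref{lem:basic}(4), the sets $\V(\exp_ate)$ converge to $\{v\}$ as $t\downarrow0$. Hence
\[
u(\exp_ate)=u(a)+t+o(t).
\]
So for $0<\lambda<1$, no function $u-\lambda d(x,\cdot)$ has a local maximum outside $Z$. If $0<r<d(x,Z)$, its maximum over the closed ball $\bar B(x,r)$ is therefore attained at a point $x_\lambda$ with $d(x,x_\lambda)=r$, and $u(x_\lambda)\ge u(x)+\lambda r$. Letting $\lambda\to1$ gives a ray from $x$.

Now let $(x,y)\in\Gamma_0$ with $\V(x)=\{\tau e\}$ and $\tau>0$. Take a longest ray from $x$ among those of length at most $\tau$. Since $\V$ is continuous at $x$, its initial direction is $e$. Suppose it ends at a point $z$ before $y$. Then $z\notin Z$ by Lemma~\ref{lem:basic}(3), so the ray can be prolonged, a contradiction. This proves the identity on $\Gamma_0$, and by density on $\Gamma$. As $u$ is $1$-Lipschitz, \eqref{eqn:potential} follows.
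\end{proof}

Thus $u(y)=u(x)+\tau$ is the level of $u$ at which the particle from $x$ stops. By Lemma~\ref{lem:basic}(3),
\begin{equation}\label{eqn:raymono}
u(y)\hbox{ is non-decreasing as $x$ moves along a ray, outside a null set.}
\end{equation}
We need the same monotonicity across rays. Call a geodesic $\gamma$ \emph{descending} if $\ip{v}{\dot\gamma(t)}<0$ for all $t$ and all $v\in\V(\gamma(t))$. By Lemma~\ref{lem:basic}(1), $(u\circ\gamma)'$ is then locally bounded above by a negative constant.

\begin{proposition}\label{prop:descending}
Let $\gamma$ be a descending geodesic in $M^\circ$, and let $(x,y),(x',y')\in\Gamma$ with $x=\gamma(t)$ and $x'=\gamma(t')$.
\begin{enumerate}
\item If $t<t'$, then $u(y)\ge u(y')$.
\item For all $t,t'$ and every penalty $g$, inequality \eqref{eqn:potential} holds at $x,y,x'$ with $\phi=\phi_g$.
\end{enumerate}
\end{proposition}

\begin{proof}
Statement (1) is local. Near a point of $\gamma$, choose coordinates with $\partial_1=-\dot\gamma$ at that point. In a small coordinate box, $\ip{e}{\partial_1}$ and $\tau$ have a positive lower bound. So $(u,x_2,\dots,x_n)$ is a bi-Lipschitz chart. Let $N$ be a neighborhood that corresponds in this chart to the product of an open interval $J$ and a ball.

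Put $\varphi=\phi_{\ell_0}+u^2/2$. By \eqref{eqn:du}, $d\varphi=u(y)\,du$ along Lipschitz curves. Hence $\varphi$ is constant on the level sets of $u$ in $N$, and $\varphi=\Theta\circ u$ there, with $\Theta$ Lipschitz on $J$.

Since $\tau$ is bounded below, every level in $J$ is crossed inside $N$ by a ray that starts slightly below it. By \eqref{eqn:raymono}, $\Theta$ is convex near every point of $J$, hence on $J$. If $(x,y)\in\Gamma_0$ and $x\in N$, continuity of $\V$ at $x$, used along the ray from $x$, shows that $u(y)$ is the right derivative of $\Theta$ at $u(x)$. By density,
\[
u(y)\in\partial\Theta(u(x))\quad\hbox{for all }(x,y)\in\Gamma\hbox{ with }x\in N.
\]
Since $u\circ\gamma$ is strictly decreasing, this proves (1).

For (2), fix $(x,y)$ and consider $\phi_g+g\big((u(y)-u)_+\big)$ along $\gamma$. For almost every $t'$, its derivative is
\[
\Big[g'\big(u(y')-u\big)-g'\big((u(y)-u)_+\big)1_{\{u<u(y)\}}\Big](u\circ\gamma)'.
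\]
By (1), this is non-positive for $t'<t$ and non-negative for $t'>t$. So the function is minimal at $t$. Finally, $(u(y)-u(x'))_+\le d(x',y)$, with equality when $x'=x$.
\end{proof}

\section{When the curvature is bounded below}\label{sec:curvature}

In this section $M$ has sectional curvature at least $-k^2$, with $k\ge0$. We write $\ell=\ell_k$, viewed as an even function on $\R$. Its derivative is odd and strictly increasing. A penalty belongs to $\G_k$ exactly when it is a concave function of $\ell$.

We use Toponogov's theorem in the following form. The second part is a maximum principle of the kind introduced by Loeper \cite{L}, restricted to geodesics.

\begin{lemma}\label{lem:toponogov}
\begin{enumerate}
\item Let $\gamma$ be a segment, and let $y=\exp_{\gamma(t)}(\tau e)$ be any point, with $\tau=d(\gamma(t),y)$ and $|e|=1$ if $\tau>0$. Define $\delta\in\R$ by $\ell'(\delta)=\ell'(\tau)\ip{e}{\dot\gamma(t)}$. Then
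\[
\ell\big(d(\gamma(t+h),y)\big)\le\ell(\tau)+\ell(h-\delta)-\ell(\delta).
\]
\item Let $q,b,z$ lie in this order on a segment, let $x\in M$, and put $D=\ell(d(x,\cdot))-\ell(d(q,\cdot))$. Then $D(b)\ge\min\{D(q),D(z)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $k>0$, the hinge comparison theorem \cite[Chapter 2]{CE} states that
\[
\cosh\big(k\,d(\gamma(t+h),y)\big)\le\cosh k\tau\cosh kh-\ip{e}{\dot\gamma(t)}\sinh k\tau\sinh kh.
\]
The right side equals $\cosh k\tau\,\cosh k(h-\delta)/\cosh k\delta$. For $k=0$, the theorem states that $d^2\le\tau^2+h^2-2h\delta$. This proves (1).

For (2), parametrize the segment by the distance $r$ from $q$. By (1), $D$ is bounded above by a function $C+\ell(r-r_1)-\ell(r)$, with equality at $b$. This function is monotone in $r$.
\end{proof}

\begin{lemma}\label{lem:slope}
Let $\gamma:[0,L]\to M$ be a segment with $\gamma(L)\in M^\circ$, and put
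\[
w(t)=\max_{v\in\V(\gamma(t))}\ell'(\tau)\ip{e}{\dot\gamma(t)},
\]
so that $w=(\phi_\ell\circ\gamma)'$ almost everywhere. If $w(t_0)\ge-\ell'(t_0)$, then $w(t)\ge-\ell'(t)$ for all $t\ge t_0$.
\end{lemma}

\begin{proof}
Define $\delta(t)$ by $\ell'(\delta(t))=w(t)$. The claim is that the inequality $t+\delta(t)\ge0$ persists.

We first show that $t+\delta(t)$ is non-decreasing on any interval in $(0,L]$ where $w<0$. On such an interval $\gamma$ is descending. Take $t$ and $t'=t+h>t$ in it, with maximizing vectors and end points $y,y'$, and write $\delta,\delta'$ for $\delta(t),\delta(t')$. Add the two inequalities given by Proposition~\ref{prop:descending}(2) for $g=\ell$, and apply Lemma~\ref{lem:toponogov}(1). We get
\[
0\le\ell(h-\delta)-\ell(\delta)+\ell(h+\delta')-\ell(\delta')=\int_0^h\big[\ell'(r-\delta)-\ell'(r-h-\delta')\big]dr.
\]
Hence $\delta\le h+\delta'$, as required.

Now let $t>t_0$. We may assume $w(t)<0$. The function $w$ is upper semi-continuous. Let $(t_1,t]$ be the largest interval in $(t_0,t]$ ending at $t$ on which $w<0$. If $w(t_1)<0$, then $t_1=t_0>0$, and we use monotonicity on $[t_0,t]$. If $w(t_1)\ge0$, Lemma~\ref{lem:basic}(4) gives $\liminf_{t'\downarrow t_1}w(t')\ge0$. Monotonicity then gives $t+\delta(t)\ge t_1\ge0$.
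\end{proof}

\begin{theorem}\label{thm:main}
Assume {\normalfont\ref{H0}--\ref{H2}}, and that $M$ has sectional curvature at least $-k^2$. Then $\pi$ is optimal for every penalty $g\in\G_k$.
\end{theorem}

\begin{proof}
Fix $(a,b)\in\Gamma_0$ and put $\tau_0=d(a,b)$. Let $\gamma:[0,L]\to M$ be a segment from $b$ to a point of $M^\circ$. Set
\[
F(t)=\phi_g(\gamma(t))+g(t),\qquad F_*=\phi_g(a)+g(\tau_0).
\]
We shall prove $F(L)\ge F_*$. By density and continuity, this gives \eqref{eqn:potential}.

\emph{Step 1: the ray from $a$ to $b$.} For $0\le\eta\le\tau_0$, let $a_\eta$ be the point of this ray at distance $\eta$ from $b$, and let $\hat\tau(\eta)$ be an end time at $a_\eta$. Since $\V$ is continuous at $a$, we have $\hat\tau(\eta)\to\tau_0$ as $\eta\to\tau_0$. By \eqref{eqn:raymono}, $\hat\tau(\eta)\ge\eta$ almost everywhere. The derivative of $\phi_g(a_\eta)+g(\eta)$ is $g'(\eta)-g'(\hat\tau(\eta))\le0$, so
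\begin{equation}\label{eqn:onray}
\phi_g(a_\eta)+g(\eta)\ge F_*\quad\hbox{for }0\le\eta\le\tau_0.
\end{equation}
In particular $F(0)\ge F_*$.

\emph{Step 2: reduction to a descending arc.} By Lemma~\ref{lem:slope}, there is $t_*\in[0,L]$ such that $w<-\ell'$ on $[0,t_*)$ and $w\ge-\ell'$ on $(t_*,L]$. Almost everywhere on the second interval,
\[
F'(t)=g'(t)+g'(\tau)\ip{e}{\dot\gamma}\ge0.
\]
This is clear if $\tau\le t$. If $\tau>t$, it follows from
\[
g'(\tau)\ip{e}{\dot\gamma}=\frac{g'(\tau)}{\ell'(\tau)}\,w(t)\ge-\frac{g'(\tau)}{\ell'(\tau)}\,\ell'(t)\ge-g'(t).
\]
So we may assume $t_*>0$, and it suffices to prove $F\ge F_*$ on $(0,t_*)$.

On $[0,t_*)$ the segment $\gamma$ is descending, and all end times at $\gamma(t)$ exceed $t$. In particular $0\notin\V(b)$, so $\tau_0>0$. Parametrize this arc by the depth $\xi=u(b)-u(\gamma(t))\in[0,\xi_*)$. Write $x_\xi=\gamma(t(\xi))$, and let $\tau(\xi)$ be an end time at $x_\xi$. Then
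\begin{equation}\label{eqn:depth}
\xi\le t(\xi)<\tau(\xi),\qquad\frac{d}{d\xi}\phi_g(x_\xi)=-g'(\tau(\xi))\quad\hbox{a.e.},
\end{equation}
and the same formula holds for $\ell$. By Proposition~\ref{prop:descending}(1), the positive function $\tau(\xi)-\xi$ is non-increasing on $(0,\xi_*)$. Let $h$ be its limit at $0$. By Lemma~\ref{lem:basic}(1), there is $(b,z)\in\Gamma$ with $d(b,z)=h$. Thus the ray from $a$ to $b$ extends to $z$, and
\begin{equation}\label{eqn:h}
\tau(\xi)\le\xi+h\quad\hbox{for }0<\xi<\xi_*.
\end{equation}

\emph{Step 3: the branching depth.} Let $\beta\le\min\{\tau_0,\xi_*\}$ be the largest number such that $\phi_\ell(a_\eta)=\phi_\ell(x_\eta)$ for $0\le\eta<\beta$. Then $\hat\tau=\tau$ almost everywhere on $(0,\beta)$, so $\phi_g(a_\eta)=\phi_g(x_\eta)$ for $\eta\le\beta$. For $\xi\le\beta$, the inequality $F(t(\xi))\ge F_*$ now follows from \eqref{eqn:onray} and $t(\xi)\ge\xi$.

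It remains to treat $\beta<\xi<\xi_*$. In this case $\beta<\tau_0$. Otherwise $\tau(\eta)-\eta$ would tend to $0$ as $\eta\uparrow\beta$, by Step 1, although it is non-increasing and positive at $\xi$. Put
\[
\Delta(\xi)=\phi_\ell(x_\beta)-\phi_\ell(x_\xi)=\int_\beta^\xi\ell'(\tau(\eta))\,d\eta.
\]
We claim that
\begin{equation}\label{eqn:neck}
\Delta(\xi)\le\ell\big(d(a_\beta,x_\xi)\big).
\end{equation}

There are numbers $\eta\in(\beta,\min\{\tau_0,\xi\})$, arbitrarily close to $\beta$, with $\phi_\ell(a_\eta)\ne\phi_\ell(x_\eta)$. Fix one, and let $\sigma:[0,\lambda]\to M$ be a segment from $a_\eta$ to $x_\xi$. Consider the loop that goes from $b$ to $a_\eta$ along the ray, follows $\sigma$, and returns to $b$ along $\gamma$. The map $f=(u,\phi_\ell)$ has rank at most one almost everywhere, by \eqref{eqn:derivative}.

The value $f(x_\eta)$ is not taken on the first arc of the loop, because $a_\eta$ is the only point of that arc at depth $\eta$. Suppose it is not taken on $\sigma$ either. For a bump function $\chi\ge0$ concentrated near $f(x_\eta)$, only the third arc contributes to $\oint\chi(f)\,du$. Along that arc $u$ is strictly increasing, so the integral is positive. This contradicts Lemma~\ref{lem:loop}.

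Hence $f(\sigma(\lambda_1))=f(x_\eta)$ for some $\lambda_1>0$. Since $u(\sigma(0))=u(\sigma(\lambda_1))$, the segment $\sigma$ is not descending on $[0,\lambda_1]$. Lemma~\ref{lem:slope}, applied to $\sigma$, gives $(\phi_\ell\circ\sigma)'\ge-\ell'$ almost everywhere on $[\lambda_1,\lambda]$. Therefore
\[
\phi_\ell(x_\eta)-\phi_\ell(x_\xi)\le\ell(\lambda)=\ell\big(d(a_\eta,x_\xi)\big).
\]
Letting $\eta\downarrow\beta$ proves \eqref{eqn:neck}.

\emph{Step 4: comparison along the ray.} We have $d(x_\xi,z)\ge u(z)-u(x_\xi)=\xi+h$. So \eqref{eqn:h} gives
\[
\Delta(\xi)\le\ell(\xi+h)-\ell(\beta+h)\le\ell\big(d(x_\xi,z)\big)-\ell\big(d(a_\beta,z)\big).
\]
With \eqref{eqn:neck}, this says that $\ell(d(x_\xi,\cdot))-\ell(d(a_\beta,\cdot))$ is at least $\Delta(\xi)$ at both $a_\beta$ and $z$. By Lemma~\ref{lem:toponogov}(2), the same holds at $b$, that is,
\begin{equation}\label{eqn:atb}
\ell(\beta)+\Delta(\xi)\le\ell(t(\xi)).
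\end{equation}

For $\beta<\xi<\xi_*$, define $m(\xi)>0$ by $\ell(m(\xi))=\ell(\beta)+\Delta(\xi)$. By \eqref{eqn:atb} and \eqref{eqn:depth}, $m\le t<\tau$. Since $g\in\G_k$,
\[
\frac{d}{d\xi}g(m)=\frac{g'(m)}{\ell'(m)}\,\ell'(\tau)\ge g'(\tau)\quad\hbox{a.e.}
\]
Integrating from $\beta$, we obtain
\[
\phi_g(x_\beta)-\phi_g(x_\xi)\le g(m(\xi))-g(\beta)\le g(t(\xi))-g(\beta).
\]
Hence $F(t(\xi))\ge\phi_g(a_\beta)+g(\beta)\ge F_*$, by \eqref{eqn:onray}.
\end{proof}

\begin{remark}\label{rem:powers}
The class $\G_0$ contains $t^p$ exactly for $1\le p\le2$. For $k>0$, suppose a plan is optimal for all of $\G_k$ and has end times at most $\bar\tau$. Then it is optimal for $t^p$ whenever
\[
1\le p\le1+\frac{2k\bar\tau}{\sinh 2k\bar\tau}.
\]
Indeed, the penalty with derivative $\min\{t,\bar\tau\}^{p-1}$ then belongs to $\G_k$. It is at most $t^p/p$, with equality on $[0,\bar\tau]$.
\end{remark}

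\section{Examples with two branches}\label{sec:examples}

We now assume only \ref{H0}, and construct plans for which the branching in Step 3 occurs.

Let $G\ne M$ be a bounded connected open set with closure in $M^\circ$, and let $R(x)=d(x,M\setminus G)$. Suppose that, for some $r_0>0$, the set $\{R>r_0\}$ is the disjoint union of two open sets $C^+$ and $C^-$, which we call \emph{cores}. Let $h^\pm$ be non-decreasing functions with finitely many jumps, such that $0\le h^\pm(r)\le r$ and $h^\pm=0$ on $[0,r_0]$.

Each particle follows a shortest segment to $M\setminus G$, chosen measurably, and stops at the point $T(x)$ where
\[
R(T(x))=h^\pm(R(x)).
\]
The sign is that of the core containing $x$; outside the cores it does not matter. Let $\pi=(\mathrm{id},T)_\#\mu$. The map $T$ is continuous almost everywhere in $G$, and $(x,T(x))$ lies in the support of $\pi$ at each point of continuity. For a penalty $g$, set
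\[
I^\pm(r)=\int_0^rg'\big(t-h^\pm(t)\big)dt,\qquad\phi(x)=-I^\pm(R(x)),
\]
\[
S(x,x')=\phi(x')+g\big(d(x',T(x))\big)-\phi(x)-g\big(d(x,T(x))\big).
\]

Given $x$ and $x'$, we abbreviate $y=T(x)$, $R=R(x)$, $R'=R(x')$ and $h=R(y)$. We write $I$ for the function $I^\pm$ with the sign of $x$. Since $h^\pm$ is monotone, $I(r)-g((r-h)_+)$ is maximal at $r=R$. Hence
\begin{equation}\label{eqn:master}
S(x,x')\ge\phi(x')+g\big(d(x',y)\big)+I(r)-g\big((r-h)_+\big)\quad\hbox{for all }r\ge0.
\end{equation}
Note also that $\phi(x')\ge-g(R')$.

\begin{lemma}\label{lem:cores}
\begin{enumerate}
\item $S(x,x')\ge0$ unless $x$ and $x'$ lie in opposite cores. If it holds for those pairs too, then $\pi$ is optimal for $g$.
\item If the sectional curvature is at least $-k^2$ and $g\in\G_k$, then $S\ge0$.
\item Suppose that $g'(0)=0$, or that $T$ has no fixed point in $G$. If $S(x,x')<0$ for some $x,x'\in G$ with $T$ continuous at $x$, then the restriction of $\pi$ to $G\times M$ is not optimal for $g$.
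\end{enumerate}
\end{lemma}

\begin{proof}
(1) If $x$ and $x'$ are not in opposite cores, we may use the same sign for both. Take $r=R'$ in \eqref{eqn:master} and use $d(x',y)\ge(R'-h)_+$. The second assertion is \eqref{eqn:potential}.

(2) Say $x\in C^-$ and $x'\in C^+$, and put $\Delta=\ell(R')-\ell(r_0)$. We first claim that
\begin{equation}\label{eqn:cores}
\ell\big(d(x',q)\big)\ge\Delta\quad\hbox{for all }q\in\overline{C^-}.
\end{equation}
Let $q\in C^-$. On a segment from $q$ to $x'$, the function $R(\cdot)$ has its minimum at an interior point $P$, and $R(P)\le r_0$. If $R(P)>0$, a shortest segment from $P$ to $M\setminus G$ is orthogonal to this one, by \eqref{eqn:first}. So Lemma~\ref{lem:toponogov}(1) applies with $\delta=0$ and gives $\ell(R')\le\ell(R(P))+\ell(d(P,x'))$. This proves \eqref{eqn:cores}.

Let $m=(r_0-h)_+$. We claim that $\ell(d(x',y))\ge\ell(m)+\Delta$. If $h\ge r_0$, this is \eqref{eqn:cores}. Otherwise, let $z\notin G$ be the end of the shortest segment chosen at $x$, and let $q$ be its point with $R(q)=r_0$. The function $\ell(d(x',\cdot))-\ell(d(q,\cdot))$ is at least $\Delta$ at $q$ and at $z$. By Lemma~\ref{lem:toponogov}(2) it is at least $\Delta$ at $y$, as claimed.

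Since $g$ is a concave non-decreasing function of $\ell$ and $m\le r_0$, we get
\[
g(d(x',y))-g(m)\ge g(R')-g(r_0).
\]
Now take $r=r_0$ in \eqref{eqn:master}.

(3) A potential for the restricted plan would be locally Lipschitz on $G$, with gradient $g'(\tau)e=\nabla\phi$ almost everywhere. It would differ from $\phi$ by a constant on $G$, and \eqref{eqn:potential} would give $S(x,x')\ge0$.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $M$ be a complete connected Riemannian manifold of dimension at least two, let $\mu$ be as in {\normalfont\ref{H0}}, and let $k\ge0$. In each of the following cases, there is a plan with first marginal $\mu$ that is optimal for $t^p$ for all $p$ in some interval $[1,1+\epsilon]$, but is not optimal for $g$:
\begin{enumerate}
\item some sectional curvature of $M$ is less than $-k^2$, and $g=\ell_k$;
\item $M$ is simply connected with constant curvature $-k^2$, and $g$ is any penalty outside $\G_k$.
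\end{enumerate}
\end{theorem}

\begin{proof}
Take $o\in M$, orthonormal vectors $\zeta,\omega\in T_oM$, and $r>0$ below the injectivity radius at $o$. Let $a=\exp_o(\lambda\zeta)$ with $d(o,a)=\lambda>0$. Suppose that
\[
\lambda<r_1<\min_\pm d\big(a,\exp_o(\pm r\omega)\big),
\]
and let $G=B(o,r)\cup B(a,r_1)$. For all unit vectors $\omega'$ near $\omega$ or $-\omega$, the point $\exp_o(r\omega')$ lies outside $G$. Every non-zero vector makes an acute angle with one of these $\omega'$. By \eqref{eqn:first}, $o$ is therefore a strict local maximum of $R$, and $R(o)=r$. Also $R(a)\ge r_1$.

For $r_0<r$, let $C^-$ be the component of $o$ in $\{R>r_0\}$, and let $C^+$ be the rest. As $r_0\uparrow r$, the core $C^-$ shrinks to $o$, so we may assume $a\notin C^-$. We take $h^+=0$, so that $\phi(a)\le-g(r_1)$. Write $\lambda*r$ for the hypotenuse of the right triangle with legs $\lambda$ and $r$ in curvature $-k^2$. It satisfies
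\[
\ell_k(\lambda*r)=\ell_k(\lambda)+\ell_k(r).
\]

(1) Let $\zeta,\omega$ span a plane of curvature $K_0<-k^2$, and take $\lambda=r$ small. The standard expansion
\[
d\big(\exp_o(r\zeta),\exp_o(\pm r\omega)\big)^2=2r^2-\tfrac13K_0r^4+O(r^5)
\]
shows that we can choose $r_1>r*r$. Let $h^-(t)=t$ for $t>r_0$, so that $T$ is the identity on $C^-$. For $g=\ell_k$,
\[
S(o,a)\le\ell_k(r)+\ell_k(r_0)-\ell_k(r_1)<0.
\]
By Lemma~\ref{lem:cores}(3), the plan is not optimal for $\ell_k$.

Near $o$, the curvature is at least $-k_1^2$ for some $k_1$. For small $r$, all the hinges in the proof of Lemma~\ref{lem:cores}(2) lie in a small convex ball where the comparison theorem holds with $k_1$. So the plan is optimal for all of $\G_{k_1}$, and Remark~\ref{rem:powers} applies.

(2) Let $0<m<r$ and $\lambda>0$ be arbitrary. Any $r_1\in(\lambda,\lambda*r)$ is allowed. Take $r_0>r-m$ and $h^-(t)=r-m$ for $t>r_0$. By Lemma~\ref{lem:cores}(2) and Remark~\ref{rem:powers}, the plan is optimal for all exponents near $1$.

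For small $t>0$, the map $T$ is continuous at $x=\exp_o(t\omega)$, and $T(x)=\exp_o(m\omega)$. Hence
\[
S(x,a)\le g(\lambda*m)-g(r_1)+g(r_0)-g(m+r_0-r).
\]
Suppose all these plans are optimal for $g$. Apply Lemma~\ref{lem:cores}(3), and let $r_0\uparrow r$ and then $r_1\uparrow\lambda*r$. We find
\[
g(\lambda*m)-g(m)\ge g(\lambda*r)-g(r)\quad\hbox{for all }0<m<r,\ \lambda>0.
\]
So $g\circ\ell_k^{-1}$ has non-increasing increments. It is therefore concave, and $g\in\G_k$.
\end{proof}

Under \ref{H1}, Theorems~\ref{thm:main} and \ref{thm:sharp}(1) characterize the bound $\sec\ge-k^2$. On a closed manifold, for $k=0$, the hypothesis \ref{H1} is necessary as well.

\begin{theorem}\label{thm:char}
Let $M$ be a closed connected Riemannian manifold of dimension at least two, and let $\mu$ be as in {\normalfont\ref{H0}}. The following statements about plans with first marginal $\mu$ are equivalent:
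\begin{enumerate}
\item every plan that is optimal for $t^p$ for two values of $p\ge1$ is optimal for $t^2$;
\item every such plan is optimal for $t^p$ for all $p\in[1,2]$;
\item $M$ has non-negative sectional curvature and $H^1(M;\R)=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} shows that (3) implies (2), and (2) implies (1). Assume (1). The curvature is non-negative by Theorem~\ref{thm:sharp}(1).

Suppose $H^1(M;\R)\ne0$. There is then a non-zero harmonic one-form with integer periods, and it is parallel by Bochner's theorem. After scaling, it is the differential of a map $\theta:M\to\R/L\mathbb Z$ with $|\nabla\theta|=1$, whose gradient lines are geodesics.

Let $b$ be the $L$-periodic function made of three consecutive triangular bumps, with heights $\epsilon,-2\epsilon,4\epsilon$ and widths in the ratio $32:12:1$. Take $\epsilon$ so small that $|b'|<1$ and $|b|<L/2$. Then
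\[
\int_0^L|b|^{p-2}b\,dt=\frac{L\epsilon^{p-1}}{45\,p}\,(2^{p-1}-4)(2^{p-1}-8).
\]
Let $T(x)=\exp_x\big(b(\theta(x))\nabla\theta(x)\big)$, so that $d(x,T(x))=|b(\theta(x))|$.

For $p=3$ and $p=4$, a primitive $\varphi$ of $|b|^{p-2}b$ is periodic. Since $t+b(t)$ is increasing, the function $t'\mapsto\varphi(t')+|t+b(t)-t'|^p/p$ is minimal at $t'=t$. As $\theta$ is $1$-Lipschitz, $\varphi\circ\theta$ satisfies \eqref{eqn:potential}. So $T$ is optimal for both exponents.

A potential for $t^2/2$ would have differential $b(\theta)\,d\theta$. This form is not exact, because $\int_0^Lb\ne0$. This contradicts (1).
\end{proof}

\section{Connections with the classical power costs}\label{sec:exponents}

For a plan $\pi$, let
\[
E(\pi)=\{p\ge1;\ \pi\hbox{ is optimal for }t^p\}.
\]
This set is closed, since cyclical monotonicity passes to pointwise limits of costs. In Euclidean space, Theorem~\ref{thm:main} is the only other restriction on bounded sets of this form.

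\begin{theorem}\label{thm:exponents}
Let $M$ be a closed convex subset of $\R^n$ with non-empty interior, $n\ge2$, and let $\mu$ be as in {\normalfont\ref{H0}}. A bounded set $E\subset[1,\infty)$ equals $E(\pi)$ for some plan $\pi$ on $M\times M$ with first marginal $\mu$ if and only if $E$ is empty, a singleton, or a compact set containing $[1,2]$.
\end{theorem}

\begin{proof}
Necessity follows from Theorem~\ref{thm:main} with $k=0$. We construct the plans.

\emph{Step 1: the empty set and singletons.} Clearly $E(\mu\otimes\mu)=\emptyset$. Given $p\ge1$, take distinct $y_1,y_2\in M^\circ$ and put $r_i=|x-y_i|$. Let $x_0$ be a point strictly between them, other than the midpoint. Send $x$ to $y_1$ if $r_1^p-r_2^p$ is smaller at $x$ than at $x_0$, and to $y_2$ otherwise. This plan is optimal for $t^p$.

Near $x_0$ the interface is a hypersurface $\Sigma$, whose points are paired with both $y_1$ and $y_2$. Optimality for $q\ne p$ would make $r_1^q-r_2^q$ constant on $\Sigma$. The map $(r_1,r_2)\mapsto(r_1^p-r_2^p,r_1^q-r_2^q)$ is locally injective where $r_1\ne r_2$ and both are positive. So $r_1$ and $r_2$ would be constant on $\Sigma$ near $x_0$. But $x_0$ is the only point with these two distances, a contradiction.

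\emph{Step 2: removing one exponent.} Let $E\supset[1,2]$ be compact, let $Q=\max E$, and let $p_0>2$ lie outside $E$. We construct in $\R^n$ an example as in Section~\ref{sec:examples} such that, for $g=t^p/p$, we have $S\ge0$ for all $p\in E$, but not for $p=p_0$.

Put $X=2^{1-p}$, $X_0=2^{1-p_0}$, and
\[
P(p)=X(X-X_0)^2-(2-2X_0)\,\sigma^{p-1}.
\]
Choose $\sigma\in(0,1/8)$ so small that $P>0$ on $E\cap[2,Q]$. Note that $P(p_0)<0$. For small $\lambda>0$, set
\[
a^\pm=(\pm\lambda,0,\dots,0),\quad G=B(a^+,1)\cup B(a^-,1),\quad\delta=\frac{(\sigma/2)^{Q-2}}{16}\lambda^2,\quad r_0=1-2\delta.
\]
The maximum of $R$ is $R(a^\pm)=1$. Measuring the distance to the intersection of the two spheres gives $R(x)^2\le x_1^2+1-\lambda^2$ on $G$. Hence $x_1^2>\lambda^2/2$ on $\{R>r_0\}$. So the sign of $x_1$ splits this set into two cores $C^\pm$, at distance at least $\sqrt2\lambda$ from each other.

We prescribe the end times on consecutive subintervals of $(r_0,1]$:
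\[
\begin{array}{lll}
r-h^-(r)=\frac12,\ \frac18,\ 0&\hbox{on intervals of lengths}&X_0^2\delta,\ \delta,\ (1-X_0^2)\delta;\\[4pt]
r-h^+(r)=\frac14,\ \sigma&\hbox{on intervals of lengths}&2X_0\delta,\ (2-2X_0)\delta.
\end{array}
\]
Both functions $h^\pm$ are non-decreasing. For $p\ge2$,
\[
I^-(1)-I^+(1)=\delta P(p),\qquad|I^+-I^-|\le2\delta\ \hbox{ on }[0,1].
\]
The map $T$ is the identity near $a^-$, and
\begin{equation}\label{eqn:fail}
S(a^-,a^+)=\delta P(p)+(2\lambda)^p/p.
\end{equation}
Since $\delta$ is a fixed multiple of $\lambda^2$ and $p_0>2$, this is negative at $p_0$ when $\lambda$ is small.

For $p\le2$, we have $S\ge0$ by Lemma~\ref{lem:cores}(2). Let $p\in E\cap[2,Q]$, and let $x,x'$ lie in opposite cores. If $T(x)=x$, then $\phi(x)=-I^-(1)$, and $S(x,x')\ge\delta P(p)>0$.

Otherwise $\sigma\le R-h\le1/2$. For small $\lambda$, it follows that $\vartheta=h/R\ge1/4$ and $R'-h\ge\sigma/2$. We have $y=\vartheta x+(1-\vartheta)z$, where $z\notin G$ and $|x-z|=R$. Since $|x'-z|\ge R'$,
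\begin{align*}
|x'-y|^2&\ge\vartheta|x'-x|^2+(1-\vartheta)R'^2-\vartheta(1-\vartheta)R^2\\
&=(R'-h)^2+\vartheta\big(|x'-x|^2-(R'-R)^2\big)\ \ge\ (R'-h)^2+\lambda^2/4.
\end{align*}
As $2\le p\le Q$, this gives
\[
g(|x'-y|)-g(R'-h)\ge(\sigma/2)^{Q-2}\lambda^2/8=2\delta.
\]
Taking $r=R'$ in \eqref{eqn:master}, we conclude that $S(x,x')\ge0$.

\emph{Step 3: removing all exponents outside $E$.} In each example, \eqref{eqn:fail} is negative on a neighborhood of $p_0$. Countably many of these neighborhoods cover $[1,\infty)\setminus E$. The sign of $S$ is invariant under scaling. So we can place copies $G_j$ of the corresponding examples in disjoint closed balls inside $M^\circ$. Define $T$ and $\phi$ on each $G_j$ as above, and let $T(x)=x$ and $\phi(x)=0$ elsewhere.

By Lemma~\ref{lem:cores}(3), the resulting plan is optimal for no exponent outside $E$. Let $p\in E$. If $x$ and $x'$ lie in the same $G_j$, then $S(x,x')\ge0$ by Step 2. Otherwise,
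\[
\phi(x)+g(|x-T(x)|)\le0\le\phi(x')+g(|x'-T(x)|).
\]
The first inequality is $I(R)\ge g(R-h)$. For the second, if $x'\in G_i$, then $T(x)\notin G_i$ and $\phi(x')\ge-g(d(x',M\setminus G_i))$. Thus $E(\pi)=E$.
\end{proof}

\begin{remark}
When $M$ is a proper convex subset of $\R^n$, the requirement that the target lie in $M$ cannot be dropped. Let $M=\{-1\le x_2\le x_1\le1\}\subset\R^2$. Send $x$ to its nearest point in $Y_1=[0,1]\times\{1\}$ if $x_2<0$, and to its nearest point in $Y_2=[0,1]\times\{2\}$ otherwise.

For $p\ge2$, the difference $d(x,Y_2)^p-d(x,Y_1)^p$ is at least $2^p-1$ in the first region and at most $2^p-1$ in the second. So the plan is optimal for all $p\ge2$. It is not optimal for $p=1$. Indeed, its support pairs $(-1,-1)$ with $(0,1)$ and $(0,0)$ with $(0,2)$, and $\sqrt5+2>\sqrt{10}+1$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AFP} L. Ambrosio, N. Fusco, and D. Pallara. \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Oxford University Press, 2000.

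\bibitem{BCH} M. Beiglb\"ock, A. M. G. Cox, and M. Huesmann. Optimal transport and Skorokhod embedding. \emph{Invent. Math.}, 208:327--400, 2017.

\bibitem{CFM} L. A. Caffarelli, M. Feldman, and R. J. McCann. Constructing optimal maps for Monge's transport problem as a limit of strictly convex costs. \emph{J. Amer. Math. Soc.}, 15:1--26, 2002.

\bibitem{CE} J. Cheeger and D. G. Ebin. \emph{Comparison Theorems in Riemannian Geometry}. North-Holland, 1975.

\bibitem{CRT} J. A. Cuesta-Albertos, L. R\"uschendorf, and A. Tuero-D\'iaz. Optimal coupling of multivariate distributions and stochastic processes. \emph{J. Multivariate Anal.}, 46:335--361, 1993.

\bibitem{DGKP} S. Dweik, N. Ghoussoub, Y.-H. Kim, and A. Z. Palmer. Stochastic optimal transport with free end time. arXiv:1909.04814.

\bibitem{DGP} S. Dweik, N. Ghoussoub, and A. Z. Palmer. Optimal controlled transports with free end times subject to import/export tariffs. arXiv:1903.02126.

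\bibitem{EH} B. Esmayli and P. Haj{\l}asz. Lipschitz mappings, metric differentiability, and factorization through metric trees. arXiv:2106.15763.

\bibitem{FM} M. Feldman and R. J. McCann. Monge's transport problem on a Riemannian manifold. \emph{Trans. Amer. Math. Soc.}, 354:1667--1697, 2002.

\bibitem{GM} W. Gangbo and R. J. McCann. The geometry of optimal transportation. \emph{Acta Math.}, 177:113--161, 1996.

\bibitem{GKP} N. Ghoussoub, Y.-H. Kim, and A. Z. Palmer. Optimal transport with controlled dynamics and free end times. arXiv:1803.10874.

\bibitem{GGM} A. Gonz\'alez-Sanz, M. Groppe, and A. Munk. Nonlinear inverse optimal transport: identifiability of the transport cost from its marginals and optimal values. arXiv:2312.05843.

\bibitem{L} G. Loeper. On the regularity of solutions of optimal transportation problems. \emph{Acta Math.}, 202:241--283, 2009.

\bibitem{PPT} G. Peyr\'e, C. Poon, and O. Tron. Second-order geometry of optimal transport: cost identifiability and stability. arXiv:2604.22670.

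\bibitem{PR} G. Puccetti and L. R\"uschendorf. General construction and classes of explicit $L^1$-optimal couplings. \emph{Bernoulli}, 29:839--874, 2023.

\bibitem{Root} D. H. Root. The existence of certain stopping times on Brownian motion. \emph{Ann. Math. Statist.}, 40:715--718, 1969.

\bibitem{Rost} H. Rost. Skorokhod stopping times of minimal variance. In \emph{S\'eminaire de Probabilit\'es X}, Lecture Notes in Math. 511, pages 194--208. Springer, 1976.

\bibitem{Shu} Y. Shu. From Hopf--Lax formula to optimal weak transfer plan. arXiv:1609.03405.

\bibitem{V} C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem{WY} S. Wenger and R. Young. Lipschitz homotopy groups of the Heisenberg groups. \emph{Geom. Funct. Anal.}, 24:387--402, 2014.

\end{thebibliography}

\end{document}
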